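# EXACT ASYMPTOTIC MOMENTS OF THE ROBBINS-MONRO PROCESS FOR A CLASS OF BOUNDED REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that an experiment performed at level $x$ yields a response $Y(x)$ with expectation $M(x)$, and that we want the level $\theta$ at which $M$ crosses a given value $\alpha$. The process of Robbins and Monro [1] starts from a number $X_1=x_1$ and, with positive coefficients $a_n$, continues by the rule

$$X_{n+1}=X_n-a_n[Y(X_n)-\alpha].\tag{1.1}$$

We place the origins so that $\theta=\alpha=0$, write $\beta=M'(0)$ and $\sigma^2=\operatorname{Var}Y(0)$, and suppose that $na_n\to c>1/(2\beta)$.

For these coefficients Chung [2] found the limits of the moments of $\sqrt n\,X_n$ when $M$ lies between two sufficiently steep lines through the root. The main theorem of Hodges and Lehmann [3] removes the lower line. It shows that for bounded $M$ too, if the errors have bounded moments of every order, $\sqrt n\,X_n$ tends in law to $N(0,w)$, where

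$$w=\frac{\sigma^2c^2}{2c\beta-1}.\tag{1.2}$$

As they point out, their proof gives up the moments. In particular it leaves undetermined the asymptotic error variance $u=\lim nEX_n^2$, which they are careful to distinguish from $w$.

The later work bearing on this question is of three kinds.

(i) *The limit law.* Sacks [4] and Fabian [5] obtained asymptotic normality under much weaker conditions on the errors. Convergence in law does not determine $u$.

(ii) *Moments when the process is prevented from straying.* Komlós and Révész [6] and Nevel'son [7] bounded, or found the limits of, normalized moments for modified versions of (1.1). Borkar, Chen, Devraj, Kontoyiannis and Meyn [8] proved $u=w$ for the unmodified process, in several dimensions and with Markovian errors. Their stability condition at infinity excludes bounded $M$.

(iii) *Upper bounds.* Gadat and Panloup [9] bounded the moments for classes of regression functions that include bounded ones, with coefficients decreasing more slowly than $1/n$. Zhang, Huo, Chen and Xie [10], whose work is the closest to ours, also cover harmonic coefficients. For bounded $M$ they assume exponentially decreasing error tails.

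Our purpose is to find the moments in the bounded case up to a factor tending to one, for light, heavy and irregular error tails alike. Let $\phi_t(x)$ be the solution of the noiseless equation $\dot\phi=-M(\phi)$ that starts at $x$. Let $W$ be $x_1-a_1M(x_1)$ plus the sum of all the displacements caused by errors of observation, and let $t_n=a_2+\dots+a_{n-1}$. We prove that for $p>1$

$$E|X_n|^p\sim \mu_p\,(w/n)^{p/2}+E|\phi_{t_n}(W)|^p,\tag{1.3}$$

where $\mu_p$ is the $p$th absolute moment of $N(0,1)$. This comes from an approximation in $L^p$ to $X_n$ itself.

We assume that $M$ is Lipschitz and approaches nonzero limits at $\pm\infty$ at a mild rate, and that $a_1$ exceeds the later coefficients. The error is the sum of two independent parts, one sub-Gaussian with a law that may depend on $x$, the other with a fixed law. Of the second part we ask only mean zero and a finite moment of order $\max(p,2)$. Thus we require more than [3] of $M$, of the coefficients and of the dependence of the errors on $x$, and less of the error moments.

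The theorem is stated in section 2 and proved in sections 3 and 4. In section 5 we evaluate the last term of (1.3). It is negligible in the usual quantal response models. For $M(x)=\tanh x$, $a_n=1/n$, $x_1=0$ and standard double exponential errors, on the other hand, $w=2$ while $u=9.53\ldots$. We also give an error law for which no fixed number of terms of the series $W$ can stand in for the whole.

## 2. The bounded case with general error tails

Fix $p>1$. Our assumptions are the following.

(I) $M$ is Lipschitz, $xM(x)>0$ for $x\ne0$, and $M'(0)=\beta>0$.

(II) $M(x)\to\pm m_\pm$ as $x\to\pm\infty$, where $0<m_\pm<\infty$, and

$$\int_1^\infty\frac{\omega(y)}{y}\,dy<\infty,\qquad\text{where }\ \omega(y)=\max_\pm\,\sup_{x\ge y}|M(\pm x)\mp m_\pm|.$$

(III) $Y(x)=M(x)-\xi-\eta(x)$, where $\xi$ and $\eta(x)$ are independent with mean zero. The law of $\xi$ does not depend on $x$, and $E|\xi|^{\max(p,2)}<\infty$. The law of $\eta(x)$ depends measurably on $x$, and for some $\kappa$ we have $Ee^{s\eta(x)}\le e^{\kappa s^2}$ for all real $s$ and $x$. The variance of $Y(x)$ is continuous at $0$, where it equals $\sigma^2>0$.

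(IV) $na_n\to c>1/(2\beta)$, and $a_1>a_n>0$ for $n\ge2$.

Either part of the error may vanish. Condition (IV) admits the coefficients $c/(n+n_0)$ with $n_0\ge0$.

We realize the process with independent copies $\xi_1,\xi_2,\dots$ of $\xi$, and generate $\eta_k$ from the law of $\eta(X_k)$ by a further independent randomization. With $\varepsilon_k=\xi_k+\eta_k$,

$$X_{k+1}=X_k-a_kM(X_k)+a_k\varepsilon_k.$$

The *linear approximation* $U_n$ is defined by

$$U_1=0,\qquad U_{k+1}=(1-\beta a_k)U_k+a_k\varepsilon_k,\tag{2.1}$$

and the *noiseless approximation* $\Phi_n$ by

$$\Phi_n=\phi_{t_n}(W),\qquad W=x_1-a_1M(x_1)+\sum_{k=1}^\infty a_k\varepsilon_k,\qquad t_n=\sum_{k=2}^{n-1}a_k.\tag{2.2}$$

The series is a martingale bounded in $L^2$, so it converges almost surely. We write $\|\cdot\|$ for the $L^p$ norm.

**THEOREM.** *Let $p>1$ and assume* (I)–(IV). *Then $\sqrt n\,X_n$ tends in law to $N(0,w)$,*

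$$\|X_n-U_n-\Phi_n\|=o(\|X_n\|),\tag{2.3}$$

*and*

$$E|X_n|^p\sim\mu_p\,(w/n)^{p/2}+E|\Phi_n|^p.\tag{2.4}$$

For $p\ge2$ the moment condition on $\xi$ cannot be weakened, since without it $E|X_n|^p=\infty$ for every $n\ge2$.

We begin with some properties of $\phi_t$. Fix $b$ and $\beta'$ with $1/2<b<c\beta'<c\beta$. The letter $C$ denotes positive constants depending only on the model, $x_1$, the coefficients and the fixed exponents. Any further dependence is displayed. Since $\beta'a_i\ge b/i$ for large $i$,

$$e^{-\beta'(t_n-t_k)}\le C(k/n)^b,\qquad 2\le k\le n.\tag{2.5}$$

Put

$$\langle x\rangle=\min(1,|x|),\qquad \bar m=\sup|M|,\qquad G_t(x)=\langle\phi_t(\max(x,1))\rangle.$$

By (I) and (II), $C^{-1}\langle x\rangle\le|M(x)|\le C\langle x\rangle$. The map $\phi_t$ is continuous and increasing and fixes $0$, so $G_t$ is nondecreasing. Differentiating $\int_{\phi_t(x)}^x dv/M(v)=t$ gives $\phi_t'(x)=M(\phi_t(x))/M(x)$ for $x\ne0$.

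A solution starting in $[-h,h]$ reaches, in bounded time, a neighborhood of $0$ in which $M(x)/x\ge\beta'$. Hence for $t\ge0$ and $0<|x|\le h$,

$$|\phi_t(x)|\le C(h)|x|e^{-\beta't},\qquad \phi_t'(x)\le C(h)e^{-\beta't}.\tag{2.6}$$

The formula for the derivative also gives

$$C^{-1}G_t(x)\le\phi_t'(x)\le CG_t(x),\qquad x\ge1.\tag{2.7}$$

In particular $(\log\phi_t)'\le C$ on $[1,\infty)$, and a similar bound holds on the negative side. It follows that for all real $x$ and $z$,

$$G_t(x+z)\le e^{Cz^+}G_t(x),\qquad |\phi_t(x)|\le Ce^{C|x|-\beta't}.\tag{2.8}$$

Finally, $\phi_s(x+\bar ms)\ge x$, so $G_{t-s}(x)\le G_t(x+\bar ms)$ for $x\ge1$. Integrating the lower bound in (2.7), we obtain

$$z\,G_{t-s}(x)\le C\,\phi_t(x+\bar ms+z),\qquad x\ge1,\quad z\ge0,\quad 0\le s\le t.\tag{2.9}$$

## 3. The noiseless approximation

We compare $X_n$ with $\Phi_n$ by means of two familiar devices. The first is to add the remainder of the error series to the state, as in the perturbed state method of [11]. The second is to telescope along solutions of the differential equation. This is a discrete form of Alekseev's formula, which Thoppe and Borkar [12] have used in stochastic approximation. What allows us to dispense with regularity of the tails is the exchange argument of lemma 2.

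Let $\mathcal F_k$ be generated by the $\xi_i$ and $\eta_i$ with $i<k$, and let $\mathcal G_k$ be generated by $\mathcal F_k$ and all the $\xi_i$. Put

$$R_k=\sum_{i\ge k}a_i\varepsilon_i,\qquad R_k^\eta=\sum_{i\ge k}a_i\eta_i.$$

By (III), successive conditioning and Fatou's lemma,

$$E(R_k\mid\mathcal F_k)=0,\qquad E(R_k^2\mid\mathcal F_k)\le C/k,\qquad E(e^{sR_k^\eta}\mid\mathcal G_k)\le e^{Cs^2/k}.\tag{3.1}$$

The variables $Z_k=X_k+R_k$ satisfy $Z_2=W$ and $Z_{k+1}=Z_k-a_kM(X_k)$. For given $n$ and $2\le k\le n$ define

$$V_k=\phi_{t_n-t_k}(Z_k),\qquad v_k=\|\langle V_k\rangle\|,\qquad \rho_n=n^{-1/2}+\|\Phi_n\|.$$

Thus $V_2=\Phi_n$ and $V_n=X_n+R_n$. The number $\rho_n$ is finite because $|\Phi_n|\le|W|$ and $W\in L^p$.

Both $V_k$ and $V_{k+1}$ are values of $\phi_{t_n-t_{k+1}}$, taken at $\phi_{a_k}(Z_k)$ and at $Z_{k+1}$ respectively. These two points lie within $\bar ma_1$ of $Z_k$. Their distance from each other is at most $a_k\delta_k$, where

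$$\delta_k=\sup_{0\le s\le a_k}|M(\phi_s(Z_k))-M(X_k)|\le C(\langle R_k\rangle+a_k).\tag{3.2}$$

Let $A=3+\bar ma_1$. If $|Z_k|<A$, the derivative of $\phi_{t_n-t_{k+1}}$ between the two points is at most $C(k/n)^b$, by (2.5) and (2.6). If $|Z_k|\ge A$, it is at most $C\langle V_k\rangle$, by (2.7), (2.8) and their counterparts on the negative side. Therefore

$$|V_{k+1}-V_k|\le Ca_k\left\{(k/n)^b(|R_k|+a_k)+D_k\right\},\qquad D_k=\delta_k\langle V_k\rangle\,1\{|Z_k|\ge A\}.\tag{3.3}$$

To estimate $D_k$ we distinguish whether or not a large error occurs at or after time $k$. Fix $\gamma$ with $\max(1/2,1/p)<\gamma<1$, and for $L>0$ let

$$N_k=\{\xi_i\le Li^\gamma\ \text{ for all } i\ge k\}.$$

**LEMMA 1.** *For all $h,L>0$ and $k\ge2$,*

$$E\left[\exp(hk^{1-\gamma}R_k^+)\,1_{N_k}\mid\mathcal F_k\right]\le C(h,L).$$

*Proof.* Let $s=hk^{1-\gamma}$, so that $s^2/k\le h^2$. If $i\ge k$ and $\xi_i\le Li^\gamma$, then $sa_i\xi_i\le ChL$. For $z\le ChL$ we have $e^z\le1+z+C(h,L)z^2$, and we may take the constant so large that the right side is positive for every real $z$. Hence

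$$E[e^{sa_i\xi_i};\ \xi_i\le Li^\gamma]\le1+C(h,L)s^2a_i^2.$$

Now condition on $\mathcal G_k$ and use (3.1) to remove $R_k^\eta$. The $\xi_i$ with $i\ge k$ are independent of each other and of $\mathcal F_k$, so Fatou's lemma gives

$$E[e^{sR_k}1_{N_k}\mid\mathcal F_k]\le\exp\{C(h,L)s^2/k\}.$$

Since $e^{sR_k^+}\le1+e^{sR_k}$, the lemma follows. ∎

The next lemma rests on the remark that a large value of $\xi_i$ could equally well have occurred as the value of $\xi_1$, where it would have had a greater effect.

**LEMMA 2.** *There is a constant $C_0$ such that, whenever $2\le k\le n$, $i\ge k$, $y\ge1$ and $\ell\ge C_0(y+t_k)$,*

$$E\left[G_{t_n-t_k}(y+R_k^+)^p;\ \xi_i>\ell\right]\le C\ell^{-p}E|\Phi_n|^p.\tag{3.4}$$

*Proof.* Write $G=G_{t_n-t_k}$ and $Q=\sum_{j\ge k,\,j\ne i}a_j\xi_j$. When $\xi_i>\ell$ we have $R_k^+\le Q^++a_i\xi_i+|R_k^\eta|$. Apply (2.8), condition on $\mathcal G_k$ and use (3.1). This bounds the left side of (3.4) by

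$$CE[G(y+Q^++a_i\xi_i)^p;\ \xi_i>\ell].$$

The pairs $(\xi_i,Q)$ and $(\xi_1,Q)$ have the same law. The bound therefore equals $C\,EH$, where

$$H=G(y+Q^++a_i\xi_1)^p\,1\{\xi_1>\ell\}.$$

Write $W=a_1\xi_1+Q+Q'$, so that

$$Q'=x_1-a_1M(x_1)+\sum_{2\le j<k}a_j\xi_j+a_i\xi_i+R_1^\eta.$$

Both $EQ^2$ and $E(Q'^2\mid\xi_1,Q)$ are at most $C$. Hence there is a $B>0$, independent of $k$ and $i$, for which

$$P(Q\ge-B)\ge\tfrac12,\qquad P(Q'\ge-B\mid\xi_1,Q)\ge\tfrac12.$$

For fixed $\xi_1$, the variable $H$ has its least value throughout $\{Q<-B\}$. Consequently

$$EH\le2E[H;\ Q\ge-B]\le4E[H;\ Q\ge-B,\ Q'\ge-B].$$

By (IV), $d=a_1-\max_{j\ge2}a_j$ is positive. Suppose that $Q\ge-B$, $Q'\ge-B$ and $\xi_1>\ell$. If $C_0$ is large enough, then

$$W\ge a_1\xi_1+Q^+-2B\ge(y+Q^++a_i\xi_1)+\bar mt_k+d\ell/2.$$

By (2.9), with $t=t_n$, $s=t_k$ and $z=d\ell/2$, we then have $H\le C\ell^{-p}|\Phi_n|^p$. ∎

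**LEMMA 3.** *There are numbers $e_k$, not depending on $n$, such that $\sum a_ke_k<\infty$ and*

$$\|D_k\|\le e_k(v_k+\rho_n),\qquad 2\le k<n.$$

*Moreover, for each fixed $k$, $\|D_k\|/(v_k+\rho_n)\to0$ as $n\to\infty$.*

*Proof.* The assumptions are unchanged by reflection of the line, so it is enough to treat $D=D_k1\{Z_k\ge A\}$. Write $G=G_{t_n-t_k}$. Then $\langle V_k\rangle=G(Z_k)$ whenever $Z_k\ge1$, and $G(1)\le C(k/n)^b$.

Put $y=\sqrt{Lk}$. Since $\gamma>1/2$ and $t_k=O(\log k)$, there is an $L_0$ such that

$$y/2\ge\max(1,\bar ma_1),\qquad Lk^\gamma\ge C_0(y+t_k)$$

for all $L\ge L_0$ and $k\ge2$. Take $L\ge L_0$ and divide the sample space into the events

$$E_1=\{\min(X_k,Z_k)\ge y\},\qquad E_2=E_1^c\cap N_k^c,\qquad E_3=E_1^c\cap N_k.$$

Outside $E_1$ we have $Z_k\le y+R_k^+$.

On $E_1$ both arguments of $M$ in (3.2) are at least $y/2$. Thus

$$\|D1_{E_1}\|\le2\,\omega(\sqrt{Lk}/2)\,v_k.\tag{3.5}$$

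On $E_2$ we use $\delta_k\le2\bar m$ and sum (3.4) over $i\ge k$, with $\ell=Li^\gamma$. Since $\gamma p>1$, this gives

$$\|D1_{E_2}\|\le CL^{-1}k^{1/p-\gamma}\rho_n,\tag{3.6}$$

with $C$ independent of $L$.

On $E_3$, (2.8) gives $D\le CG(1)e^{C(y+R_k^+)}$. By lemma 1, $\|D1_{E_3}\|\le C(k,L)n^{-b}$, which is $o(\rho_n)$ for fixed $k$ and $L$. Hence

$$\limsup_{n\to\infty}\frac{\|D\|}{v_k+\rho_n}\le2\,\omega(\sqrt{Lk}/2)+\frac CL.$$

Letting $L\to\infty$ proves the second assertion.

For the first assertion we take $L=L_0$ and bound $D$ on $N_k$ uniformly in $k$. Consider first the part where $X_k\ge2$. By (2.8) and (3.2),

$$D\le CG(X_k)(\langle R_k\rangle+a_k)e^{CR_k^+}.$$

By (3.1), $E[(\langle R_k\rangle+a_k)^{2p}\mid\mathcal F_k]\le C/k$. The conditional Schwarz inequality and lemma 1 therefore yield

$$\|D1_{N_k}1\{X_k\ge2\}\|\le Ck^{-1/(2p)}\,\|G(X_k)1\{X_k\ge2\}\|.\tag{3.7}$$

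If $X_k\ge2$ and $R_k\ge-1$, then $\langle V_k\rangle=G(Z_k)\ge C^{-1}G(X_k)$. Also $P(R_k\ge-1\mid\mathcal F_k)\ge C^{-1}$, by (3.1) and Cantelli's inequality. So the last norm in (3.7) is at most $Cv_k$.

If instead $X_k<2$ and $D\ne0$, then $R_k>1$ and

$$D\le CG(1)e^{CR_k}\le C(k/n)^b\,e^{-k^{1-\gamma}}\exp\{(C+1)k^{1-\gamma}R_k\}.$$

Lemma 1 and the inequality $(k/n)^b\le(k/n)^{1/2}$ give

$$\|D1_{N_k}1\{X_k<2\}\|\le Ck^{-1}\rho_n.\tag{3.8}$$

By (3.5)–(3.8) we may take

$$e_k=C\left\{\omega(\sqrt{L_0k}/2)+k^{1/p-\gamma}+k^{-1/(2p)}\right\}.$$

Since $\omega$ is nonincreasing, (II) shows that $\sum a_ke_k<\infty$. ∎

We now sum (3.3) over $k$. This gives

$$|X_n-\Phi_n|\le C(P_n+S_n),\tag{3.9}$$

where

$$P_n=|R_n|+\sum_{k=2}^{n-1}a_k(k/n)^b(|R_k|+a_k),\qquad S_n=\sum_{k=2}^{n-1}a_kD_k.$$

**LEMMA 4.** *The variables $(\sqrt n\,P_n)^p$ are uniformly integrable, and $\|S_n\|=o(\rho_n)$.*

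*Proof.* Let $\epsilon>0$, and let $b_i$ be constants with $\sum b_i^2\le1$. Split $\xi$ into a bounded centered part and a centered part whose norm in $L^{\max(p,2)}$ is small. The Marcinkiewicz–Zygmund inequality applies to the weighted sum of the small parts. The weighted sums of the bounded parts and of the $\eta_i$ are sub-Gaussian. We obtain

$$\sum b_i\varepsilon_i=\Sigma'+\Sigma'',\qquad \|\Sigma'\|\le\epsilon,\qquad E|\Sigma''|^{2p}\le C(\epsilon).\tag{3.10}$$

Up to a constant factor, (3.10) applies to each $\sqrt k\,R_k$. Also

$$\sum_{k<n}a_k(k/n)^{b-1/2}\le C.\tag{3.11}$$

By Minkowski's inequality, $\sqrt n\,P_n$ is therefore at most the sum of a variable of $L^p$ norm at most $C\epsilon$ and a variable of $L^{2p}$ norm at most $C(\epsilon)$. This proves the first assertion, and shows that $\|P_n\|\le C\rho_n$.

Since $\langle V_j\rangle\le|\Phi_n|+|V_j-V_2|$, (3.3) and lemma 3 give

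$$v_j\le C\rho_n+C\sum_{2\le k<j}a_ke_k(v_k+\rho_n),\qquad 2\le j\le n.$$

As $\sum a_ke_k<\infty$, the discrete Gronwall inequality shows that $v_j\le C\rho_n$. By lemma 3, the quantity $a_k\|D_k\|/\rho_n$ is then at most $Ca_ke_k$, and tends to zero for each fixed $k$. Dominated convergence gives $\|S_n\|/\rho_n\to0$. ∎

## 4. The linear approximation

It remains to identify the part of $X_n-\Phi_n$ that is of order $n^{-1/2}$. Here the argument is the classical linearization, as in [4]. From (2.1),

$$U_n=\sum_{k<n}a_k\pi_{kn}\varepsilon_k,\qquad \pi_{kn}=\prod_{j=k+1}^{n-1}(1-\beta a_j),\qquad |\pi_{kn}|\le C(k/n)^b.$$

The numbers $s_n=n\sum_{k<n}a_k^2\pi_{kn}^2$ satisfy

$$s_{n+1}=\left(1-\frac{2c\beta-1+o(1)}n\right)s_n+\frac{c^2+o(1)}n,$$

and hence tend to $c^2/(2c\beta-1)$. By (3.10), the variables $|\sqrt n\,U_n|^p$ are uniformly integrable.

Blum's theorem [13] states that $X_n\to0$ almost surely under the following conditions, all satisfied here: $xM(x)>0$ for $x\ne0$; $|M|$ grows at most linearly and is bounded away from zero on compact sets not containing $0$; the variances are bounded; and $\sum a_n=\infty$, $\sum a_n^2<\infty$.

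Thus $E(\varepsilon_k^2\mid\mathcal F_k)\to\sigma^2$ almost surely. The $\varepsilon_k^2$ are uniformly integrable and $\max_{k<n}\sqrt n\,a_k|\pi_{kn}|\to0$. So the conditional variances of the summands of $\sqrt n\,U_n$ have a sum tending to $w$, and Lindeberg's condition holds. By the martingale central limit theorem [14, corollary 3.1], $\sqrt n\,U_n$ tends in law to $N(0,w)$. Uniform integrability then gives

$$E|U_n|^p\sim\mu_p(w/n)^{p/2}.\tag{4.1}$$

Write $M(X_k)=\beta_kX_k$, with $\beta_k=\beta$ if $X_k=0$. The $\beta_k$ are bounded and tend to $\beta$ almost surely, and

$$X_{k+1}-U_{k+1}=(1-a_k\beta_k)(X_k-U_k)-a_k(\beta_k-\beta)U_k.$$

Almost surely $0\le1-a_k\beta_k\le1-b/k$ for all large $k$. There is consequently a finite random variable $C^*$ such that, for all $n$,

$$\sqrt n\,|X_n-U_n|\le C^*\Big\{n^{1/2-b}+\sum_{k<n}a_k(k/n)^{b-1/2}\,|\beta_k-\beta|\,\sqrt k\,|U_k|\Big\}.$$

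By the Schwarz inequality, $E[\,|\beta_k-\beta|\sqrt k\,|U_k|\,]\to0$. In view of (3.11), the expectation of the expression in braces tends to zero. Hence $\sqrt n(X_n-U_n)\to0$ in probability, which proves the asymptotic normality of $X_n$.

By (2.5) and (2.8), $\sqrt n\,\Phi_n\to0$ almost surely. Put $\Lambda_n=X_n-U_n-\Phi_n$. Then $\sqrt n\,\Lambda_n\to0$ in probability, and by (3.9)

$$|\Lambda_n|\le\min(|\Lambda_n|,\ CP_n+|U_n|)+CS_n.$$

The first term on the right has norm $o(n^{-1/2})$, by uniform integrability. The second has norm $o(\rho_n)$, by lemma 4. Therefore

$$\|\Lambda_n\|=o(\rho_n).\tag{4.2}$$

Finally we separate the contributions of $U_n$ and $\Phi_n$, in the manner of Brezis and Lieb [15]. For real $f$ and $g$,

$$\big||f+g|^p-|f|^p-|g|^p\big|\le C\min(|f|,|g|)\,\max(|f|,|g|)^{p-1}.$$

Uniform integrability and $\sqrt n\,\Phi_n\to0$ give $\|\min(|U_n|,|\Phi_n|)\|=o(n^{-1/2})$. By Hölder's inequality,

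$$E|U_n+\Phi_n|^p=E|U_n|^p+E|\Phi_n|^p+o(\rho_n^p).$$

By (4.1), the right side is of exact order $\rho_n^p$. Together with (4.2), this proves (2.3) and (2.4), and completes the proof of the theorem.

## 5. The asymptotic error variance

Assumptions (I)–(IV) remain in force throughout this section. By the theorem with $p=2$,

$$u=w+\lim_{n\to\infty}nE\Phi_n^2\tag{5.1}$$

whenever either limit exists, finite or not. We evaluate the contribution of $\Phi_n$ for several kinds of error.

*Light tails.* If $Ee^{s\xi}<\infty$ for all real $s$, the same is true of $W$. Then (2.5) and (2.8) give $\|\Phi_n\|=O(n^{-b})$ for every $p$. All moments of $\sqrt n\,X_n$ therefore converge to those of $N(0,w)$.

In the quantal response problem we may take $\xi=0$, since the errors are bounded. Here $M$ is a distribution function less a constant. Conditions (I) and (II) hold if that distribution has a bounded density, a positive derivative at the root and a finite logarithmic moment. For the normal and logistic models in particular, $u=w$ for every $c>1/(2\beta)$.

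*Exponential tails.* From now on let $\eta=0$ and $a_n=c/n$. Then $t_n=c(\log n+\gamma_0-1)+o(1)$, where $\gamma_0$ is Euler's constant.

For the present case suppose also that $\int_1^\infty\omega(y)\,dy<\infty$. Let $T$ be the primitive of $1/M$ on each half-line for which $T(x)-|x|/m_\pm\to0$ as $x\to\pm\infty$. Since $T(\phi_t(x))=T(x)-t$,

$$E|\Phi_n|^p=\sum_\pm\int_0^\infty px^{p-1}\,P\{\pm W>0,\ T(W)>t_n+T(\pm x)\}\,dx.\tag{5.2}$$

Assume that for some $r$ with $0<r\le p/2$,

$$e^{ry/m_\pm}P(\pm\xi>y)\to A_\pm\in[0,\infty)\qquad\text{as }y\to\infty.$$

Put $Q_0=W-c\xi_1$, which is independent of $\xi_1$, and

$$K_\pm=E\exp\frac{\pm rQ_0}{cm_\pm}=\exp\frac{\pm r[x_1-cM(x_1)]}{cm_\pm}\ \prod_{k=2}^\infty E\exp\frac{\pm r\xi}{km_\pm}.$$

Each factor is finite, and the $k$th is $1+O(k^{-2})$, so $K_\pm<\infty$. As in Breiman's lemma [16], we condition on $Q_0$ and use dominated convergence to get

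$$e^{rz/(cm_\pm)}P(\pm W>z)\to A_\pm K_\pm.$$

It follows that $e^{rs/c}P\{\pm W>0,\ T(W)>s\}$ is bounded for real $s$ and has the same limit as $s\to\infty$. The function $x^{p-1}e^{-rT(\pm x)/c}$ is integrable at infinity. It is integrable at zero because $T(\pm x)\sim\beta^{-1}\log x$ there and $r<pc\beta$. Dominated convergence in (5.2) now gives

$$\lim_{n\to\infty} n^rE|\Phi_n|^p=e^{r(1-\gamma_0)}\sum_\pm A_\pm K_\pm\int_0^\infty px^{p-1}e^{-rT(\pm x)/c}\,dx.\tag{5.3}$$

If $r<p/2$, this is also the limit of $n^rE|X_n|^p$. If $r=p/2$, it is the amount by which $\lim n^{p/2}E|X_n|^p$ exceeds the normal moment.

As an illustration take $M(x)=\tanh x$, the value $c=1$ that minimizes $w$, the starting point $x_1=0$, and errors with density $\frac12e^{-|y|}$. With $p=2$ and $r=1$ we have

$$w=2,\qquad A_\pm=\tfrac12,\qquad K_\pm=\prod_{k\ge2}(1-k^{-2})^{-1}=2,\qquad T(x)=\log(2\sinh|x|).$$

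Since $\int_0^\infty x\,dx/\sinh x=\pi^2/4$, formulas (5.1) and (5.3) give

$$u=2+\frac{\pi^2}{2}\,e^{1-\gamma_0}=9.53\ldots.\tag{5.4}$$

This model satisfies all the assumptions of [3], and the process starts at the root. Yet its mean squared error is eventually more than four times what the limit law suggests.

The same calculation locates the point at which the normal moments cease to be correct. Whatever the tails of $\xi$, we have $\pm\Phi_n\ge1$ as soon as $\pm W\ge m_\pm t_n+C$. By independence of $\xi_1$ and $Q_0$,

$$E|\Phi_n|^p\ge\tfrac12P(\pm\xi>m_\pm\log n+C).\tag{5.5}$$

Combine this with the case $r=p/2$, $A_\pm=0$ of (5.3). Under the present restrictions on $M$, $\eta$ and $a_n$, we find that $E|\sqrt n\,X_n|^p\to\mu_pw^{p/2}$ if and only if $P(\pm\xi>y)=o(e^{-py/(2m_\pm)})$ for both signs. For centered lognormal errors, which have moments of every order, (5.5) gives $u=\infty$.

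*Power tails.* Here (II) suffices, and $\omega$ need not be integrable. Suppose that $P(\pm\xi>y)\sim A_\pm y^{-\nu}$, where $A_\pm>0$ and $\nu>\max(p,2)$. We use a result of Mikosch and Samorodnitsky [17, lemma A.3]. For independent copies of a centered variable with balanced, regularly varying tails of index $\nu>2$, and positive weights with $\sum a_k^2<\infty$, it gives

$$P\Big(\sum a_k\xi_k>z\Big)\sim P(\xi>z)\sum a_k^\nu.$$

Thus $P(\pm W>z)\sim A_\pm c^\nu\zeta(\nu)z^{-\nu}$, where $\zeta$ is Riemann's function.

The inequality $\phi_t(W)>tz$ is equivalent to $W>\phi_{-t}(tz)$. For $z>0$ the ratio $\phi_{-t}(tz)/t$ tends to $z+m_+$ as $t\to\infty$, and it is at least $z+\inf_{x\ge1}M(x)$ when $tz\ge1$. By dominated convergence,

$$\int_1^\infty px^{p-1}P\{\phi_t(W)>x\}\,dx\sim A_+c^\nu\zeta(\nu)\,t^{p-\nu}\int_0^\infty\frac{pz^{p-1}\,dz}{(z+m_+)^\nu}.$$

By (2.8), the integral over $0<x<1$ is at most $P(W>\epsilon t)+Ce^{-p(\beta'-C\epsilon)t}$, which is $O(t^{-\nu})$ for small fixed $\epsilon>0$. Treating the negative side in the same way and using (2.4), we obtain

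$$E|X_n|^p\sim c^p\zeta(\nu)\,\frac{\Gamma(p+1)\Gamma(\nu-p)}{\Gamma(\nu)}\left(A_+m_+^{p-\nu}+A_-m_-^{p-\nu}\right)(\log n)^{p-\nu}.\tag{5.6}$$

*Irregular tails.* In (5.3) and (5.6) the excess over the normal moment is produced by a single large error. Our last example shows that in general no fixed number of terms of $W$ is enough.

Take again $M(x)=\tanh x$, $c=1$ and $x_1=0$. Then $W=\sum\xi_k/k$ and $\sinh\phi_t(x)=e^{-t}\sinh x$, whence

$$|x|-t\le|\phi_t(x)|\le\min(|x|,\ e^{|x|-t}).$$

Let $y_j=2^{5^j}$ for $j\ge1$. Give each of the points $\pm y_j$ the probability $e^{-\sqrt{y_j}}$, and put the remaining probability at $0$. All moments of $\xi$ are finite. Consider a sequence of values $n=n_j$ for which $t_n=\frac18y_j\log y_j+O(1)$.

Suppose that the first $\lceil y_j^{1/4}\rceil$ errors all equal $y_j$ and that the rest of the series is nonnegative. For large $j$ we then have $W\ge\frac14y_j\log y_j\ge t_n+1$, and so $\Phi_n\ge1$. This event has probability at least $\frac12\exp(-2y_j^{3/4})=n^{-o(1)}$. By the theorem, $EX_n^2\ge n^{-o(1)}$ along the sequence.

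On the other hand, for fixed $J$ the partial sum $W_J=\sum_{k\le J}\xi_k/k$ satisfies

$$E\phi_{t_n}(W_J)^2\le e^{2Jy_j-2t_n}+J^3E[\xi^2;\ |\xi|>y_j]\le n^{-2+o(1)}.$$

Formula (2.4) would therefore be false for this model, with $p=2$, if $W$ were replaced by any one of its partial sums.

## REFERENCES

[1] H. ROBBINS and S. MONRO, "A stochastic approximation method," *Annals of Math. Stat.*, Vol. 22 (1951), pp. 400–407.

[2] K. L. CHUNG, "On a stochastic approximation method," *Annals of Math. Stat.*, Vol. 25 (1954), pp. 463–483.

[3] J. L. HODGES, JR. and E. L. LEHMANN, "Two approximations to the Robbins-Monro process," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, University of California Press, 1956, pp. 95–104.

[4] J. SACKS, "Asymptotic distribution of stochastic approximation procedures," *Annals of Math. Stat.*, Vol. 29 (1958), pp. 373–405.

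[5] V. FABIAN, "On asymptotic normality in stochastic approximation," *Annals of Math. Stat.*, Vol. 39 (1968), pp. 1327–1332.

[6] J. KOMLÓS and P. RÉVÉSZ, "A modification of the Robbins-Monro process," *Studia Sci. Math. Hungar.*, Vol. 8 (1973), pp. 329–340.

[7] M. B. NEVEL'SON, "On convergence of the stochastic approximation method moments," *Automation and Remote Control*, Vol. 39 (1978), pp. 224–232.

[8] V. BORKAR, S. CHEN, A. DEVRAJ, I. KONTOYIANNIS and S. MEYN, "The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning," arXiv:2110.14427.

[9] S. GADAT and F. PANLOUP, "Optimal non-asymptotic bound of the Ruppert-Polyak averaging without strong convexity," arXiv:1709.03342.

[10] Y. ZHANG, D. HUO, Y. CHEN and Q. XIE, "A piecewise Lyapunov analysis of sub-quadratic SGD: applications to robust and quantile regression," arXiv:2504.08178.

[11] H. J. KUSHNER and G. G. YIN, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., New York, Springer, 2003.

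[12] G. THOPPE and V. BORKAR, "A concentration bound for stochastic approximation via Alekseev's formula," *Stochastic Systems*, Vol. 9 (2019), pp. 1–26.

[13] J. R. BLUM, "Approximation methods which converge with probability one," *Annals of Math. Stat.*, Vol. 25 (1954), pp. 382–386.

[14] P. HALL and C. C. HEYDE, *Martingale Limit Theory and Its Application*, New York, Academic Press, 1980.

[15] H. BREZIS and E. LIEB, "A relation between pointwise convergence of functions and convergence of functionals," *Proc. Amer. Math. Soc.*, Vol. 88 (1983), pp. 486–490.

[16] L. BREIMAN, "On some limit theorems similar to the arc-sin law," *Theory Probab. Appl.*, Vol. 10 (1965), pp. 323–331.

[17] T. MIKOSCH and G. SAMORODNITSKY, "The supremum of a negative drift random walk with dependent heavy-tailed steps," *Annals of Applied Probability*, Vol. 10 (2000), pp. 1025–1064.
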